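# ITERATIVELY REWEIGHTED DENOISING WITHOUT THE KURDYKA–ŁOJASIEWICZ PROPERTY: A PERIODIC COUNTEREXAMPLE, AND CONVERGENCE FOR FREE-BOUNDARY SIGNALS UNDER FINITE-ORDER INFLECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized proximal iteratively reweighted $\ell_1$ algorithm is known to converge under the Kurdyka–Łojasiewicz property. We ask whether this hypothesis is needed for denoising with a quadratic data term and one smooth concave penalty on squared differences. For one-dimensional signals with free boundary it is not needed, provided that the inflection points of the potential have finite order. For periodic signals and images with at least ten columns, we construct a counterexample in the same class of penalties. Its penalty is $C^\infty$ and arbitrarily $C^1$-close to the logarithmic penalty. For every admissible metric, the iterates from a nonempty open set of starting points have a whole arc of local minimizers as cluster set.

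*Key words and phrases:* iteratively reweighted algorithm, Kurdyka–Łojasiewicz inequality, denoising, counterexample.

## 1. Introduction

We study the nonconvex denoising problem

$$\min_{x=(u,d)}F(x)=\frac\lambda2\|u-y\|^2+\frac\mu2\|Du-d\|^2+\sum_i h(d_i^2),\tag{1.1}$$

where $\lambda,\mu>0$, $y$ is an observed signal or image, and $Du$ lists the forward differences of $u$. Under the *free* boundary condition, differences across the boundary are omitted. Under the *periodic* boundary condition, the indices wrap around. We call $\psi(t)=h(t^2)$ the potential and use two conditions:

- **(H1)** $h\in C^\infty([0,\infty))$ is nondecreasing and concave.
- **(H2)** Every zero of $\psi''$ has finite order.

Both hold for the logarithmic penalty $h_\rho(s)=\rho^{-1}\log(1+\rho s)$, $\rho>0$.

Building on [11, 17], Kang [9] introduced the generalized proximal iteratively reweighted $\ell_1$ algorithm (GPL-IRL1), whose proximal term is given by a matrix. Its convergence was derived from the Kurdyka–Łojasiewicz (KL) property through the framework of [2]. The application in [9] is (1.1) with $h=h_\rho$, periodic boundary and a blur in the data term. For related half-quadratic methods, the classical results on convergence of the iterates assume convexity [6] or isolated stationary points [7].

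Gradient methods need not converge on a general $C^\infty$ function [1, 12]. Counterexamples are also known for other algorithms [5, 16] and for semilinear heat equations in dimension at least two [14]. The examples in [1, 12, 14] use a specially designed function of at least two variables. In (1.1) the coupling is fixed, and only the data and one function of one variable can be chosen. It is therefore natural to hope that the KL property is unnecessary for this model.

We show that the answer depends on the boundary condition.

- For signals with free boundary, GPL-IRL1 converges from every starting point under (H1) and (H2) (Theorem 3.2).
- For periodic signals of length $n\ge10$ and periodic $m\times n$ images, this is false (Theorem 4.4). The penalty satisfies (H1) and (H2) and is arbitrarily $C^1$-close to $h_\rho$. Its potential has exactly one positive inflection point. A single problem defeats every admissible metric, each on a nonempty open set of starting points.

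To our knowledge, both results are new. The closest predecessors of the first are Smillie's theorem [15] on tridiagonal systems with couplings of fixed sign, and the Hale–Raugel theorem [8] on equilibria with a kernel of dimension at most one. Here the effective coupling changes sign at inflection points, where the kernel can be larger. The idea of selecting a well-behaved point on a continuum of equilibria appears in [8, 13]. For the second result we use the standard description of the equilibria of a chain by a three-term recurrence, as in [3].

Section 2 collects the tools. Section 3 proves convergence for the free boundary, Section 4 constructs the counterexample, and Section 5 concludes.

## 2. Mathematical Preliminary

Smooth means $C^\infty$. Our proofs use only the following property of the iterates.

**Definition 2.1.** A sequence $\{x^k\}$ is *$K$-gradient-like* for $F$ if, for all $k$,

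$$K^{-1}\|\nabla F(x^k)\|\le\|x^{k+1}-x^k\|\le K\|\nabla F(x^k)\|,$$

$$\|\nabla F(x^k)\|\,\|x^{k+1}-x^k\|\le K\big(F(x^k)-F(x^{k+1})\big).$$

Suppose that $F$ decreases by at most $\Delta$ along a stretch of such a sequence, and let $\gamma>0$. Then the stretch has only finitely many steps with $\|\nabla F(x^k)\|\ge\gamma$, and

$$\sum_{k:\ \|\nabla F(x^k)\|\ge\gamma}\|x^{k+1}-x^k\|\le K\Delta/\gamma.\tag{2.1}$$

Put $f_1(x)=\frac\mu2\|Du-d\|^2$, and let $\nabla f_1$ be co-coercive with a positive definite matrix $L$. By [9, Lemma 3.1],

$$f_1(x+s)\le f_1(x)+\langle\nabla f_1(x),s\rangle+\tfrac12\|s\|_L^2.$$

We call a symmetric matrix $\bar L$ *admissible* if $2\bar L-L$ is positive definite. With $w_i^k=h'((d_i^k)^2)$, GPL-IRL1 for (1.1) is

$$x^{k+1}=\arg\min_x\ \langle\nabla f_1(x^k),x\rangle+\frac\lambda2\|u-y\|^2+\sum_iw_i^kd_i^2+\frac12\|x-x^k\|_{\bar L}^2.$$

**Lemma 2.2.** *Assume (H1) and let $\bar L$ be admissible. Then GPL-IRL1 generates a bounded $K$-gradient-like sequence, with $K$ independent of $x^0$. Its cluster set is compact and connected, and consists of critical points.*

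*Proof.* Let $s=x^{k+1}-x^k$ and $M_k=\operatorname{diag}(\lambda I,2\operatorname{diag}w^k)$. The optimality condition is $(\bar L+M_k)s=-\nabla F(x^k)$, and $0\le w_i^k\le h'(0)$. By concavity of $h$,

$$F(x^{k+1})-F(x^k)\le\langle\nabla F(x^k),s\rangle+\tfrac12\|s\|^2_{L+M_k}\le-\tfrac12\|s\|^2_{2\bar L-L}.$$

These facts give the inequalities of Definition 2.1. Since $F$ is coercive, the sequence is bounded, and both $s$ and $\nabla F(x^k)$ tend to zero. This gives the last assertion. □

We also use two known results. The first is a special case of [2, Theorem 2.9].

**Theorem 2.3.** *Let $x^\circ$ be a cluster point of a bounded gradient-like sequence for a smooth $F$. If*

$$|F(x)-F(x^\circ)|^\alpha\le C\|\nabla F(x)\|\quad\text{near }x^\circ\tag{2.2}$$

*for some $\alpha\in(0,1)$ and $C>0$, then the sequence converges to $x^\circ$.*

**Lemma 2.4** (Morse–Bott lemma [4])**.** *Let $\mathcal M$ be a smooth submanifold of critical points of a smooth function $E$. Suppose that $x^\circ\in\mathcal M$ and $\dim\ker\nabla^2E(x^\circ)=\dim\mathcal M$. Then any local coordinates $t$ of $\mathcal M$ extend to smooth coordinates $(t,\zeta)$ near $x^\circ$ in which $\mathcal M=\{\zeta=0\}$ and $E=E(x^\circ)+\sum_i\pm\zeta_i^2$. All signs are positive if $\nabla^2E(x^\circ)$ is positive semidefinite.*

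## 3. Convergence for signals with free boundary

In this section $u\in\mathbb R^n$ and $(Du)_i=u_{i+1}-u_i$ for $1\le i<n$. Put $p=\mu(Du-d)$ and $p_0=p_n=0$. The critical points of $F$ are described by

$$p_i-p_{i-1}=\lambda(u_i-y_i),\qquad\psi'(d_i)=p_i,\qquad u_{i+1}-u_i=d_i+p_i/\mu.\tag{3.1}$$

**Lemma 3.1.** *Assume (H1) and (H2). Every compact connected set $\Omega$ of critical points with more than one element contains a point at which (2.2) holds.*

*Proof.* Choose $x^*\in\Omega$ for which $I=\{i:\psi''(d_i^*)=0\}$ has the fewest elements. By continuity and minimality, all points of $\Omega$ near $x^*$ have the same set $I$. The zeros of $\psi''$ are isolated, so at these points

$$d_i=d_i^*,\qquad p_i=p_i^*,\qquad u_{i+1}-u_i=u^*_{i+1}-u^*_i\qquad(i\in I).\tag{3.2}$$

By the boundary bumping theorem [10, Chapter V], every neighborhood of $x^*$ contains a compact connected set $\Omega'\subset\Omega$ with more than one element. We fix such a set in a sufficiently small neighborhood.

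Deleting the edges in $I$ divides the signal into segments. For a segment $\Sigma=\{a,\dots,b\}$, let $x_\Sigma=(u_a,\dots,u_b,d_a,\dots,d_{b-1})$ and

$$F_\Sigma=\frac\lambda2\sum_{i=a}^b(u_i-y_i)^2+\sum_{i=a}^{b-1}\Big[\frac\mu2(u_{i+1}-u_i-d_i)^2+\psi(d_i)\Big]+p^*_{a-1}u_a-p_b^*u_b.$$

With $e_i=u_{i+1}-u_i-d_i-p_i^*/\mu$, we have

$$F=\text{const}+\sum_\Sigma F_\Sigma(x_\Sigma)+\sum_{i\in I}\Big[\frac\mu2e_i^2+\psi(d_i)-p_i^*d_i\Big].\tag{3.3}$$

On $\Omega'$ every $e_i$, $i\in I$, vanishes, so $x_\Sigma$ is a critical point of $F_\Sigma$.

Inside a segment, $\psi'$ is locally invertible at each $d_i^*$. Solving (3.1) from left to right shows that the critical points of $F_\Sigma$ near $x_\Sigma^*$ lie on a smooth curve $\gamma_\Sigma$ parametrized by $u_a$. Solving from right to left shows that they are also determined by $u_b$. The linearized recursion shows that a vector in $\ker\nabla^2F_\Sigma$ is determined by its $u_a$-component, so this kernel has dimension at most one.

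By (3.2), two points of $\Omega'$ that agree on one segment agree on the adjacent segments, and hence coincide. Thus, for each $\Sigma$, the first sample $u_a$ maps $\Omega'$ homeomorphically onto a nondegenerate interval. In particular $\Omega'$ is an arc. Let $x^\circ\in\Omega'$ be different from its endpoints. Then each $\gamma_\Sigma$ consists of critical points near $x^\circ_\Sigma$. Lemma 2.4 gives coordinates $(t_\Sigma,\zeta_\Sigma)$ in which $F_\Sigma$ is a constant plus a nondegenerate quadratic form in $\zeta_\Sigma$.

Consider the $2n-1$ functions

$$u_1,\qquad\zeta_\Sigma\ \ (\text{all }\Sigma),\qquad e_i,\ d_i\ \ (i\in I).$$

A vector annihilated by their differentials at $x^\circ$ is tangent to $\gamma_\Sigma$ on every segment and has zero $u_1$-component. It therefore vanishes on the first segment. The differentials of $e_i$ and $d_i$ then force it to vanish on each subsequent segment. Hence these functions are local coordinates.

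For $i\in I$, (H2) shows that $\psi'-p_i^*$ vanishes at $d_i^*$ to a finite order $m_i-1$. Since (3.3) is a sum of functions of separate coordinates, near $x^\circ$ we obtain

$$|F-F(x^\circ)|\le C\Big(\|\zeta\|^2+\|e\|^2+\sum_{i\in I}|d_i-d_i^*|^{m_i}\Big),$$

$$\|\nabla F\|\ge c\Big(\|\zeta\|+\|e\|+\sum_{i\in I}|d_i-d_i^*|^{m_i-1}\Big).$$

This gives (2.2) with $\alpha=1-1/M$, where $M$ is the largest of $2$ and the $m_i$. □

**Theorem 3.2.** *Consider (1.1) for a one-dimensional signal with free boundary, and assume (H1) and (H2). For all data $y$, every admissible $\bar L$ and every starting point, GPL-IRL1 converges to a critical point of $F$.*

*Proof.* If the cluster set had more than one element, Lemmas 2.2 and 3.1 would give a cluster point satisfying (2.2). The sequence would then converge by Theorem 2.3, a contradiction. □

The KL property can fail under these hypotheses. For $n=2$, minimizing over $u$ leaves $\psi(d)+\frac{\lambda\mu}{2(\lambda+2\mu)}(d-y_2+y_1)^2$. By Lemma 4.2 below and a suitable choice of $y$, this can equal a constant plus $e^{-1/t^2}\sin(1/t)$ for small $t=d-\bar d$. Critical points with values above the value at $\bar d$ then accumulate at $\bar d$, which the KL property forbids.

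## 4. Proposed counterexample

We first construct a surface of minimizers on which two of the variables $d_i$ vanish along the same curve, with a ratio that varies along that curve. We then perturb the potential so that these two variables approach zero in turns. Their ratio oscillates, and so do the iterates.

For $n\ge10$ and the periodic difference operator $D$ on $\mathbb R^n$, consider

$$E(u,d)=\frac\lambda2\|u\|^2+\frac\mu2\|Du-d\|^2+\sum_{i=1}^n\psi_i(d_i).$$

**Lemma 4.1.** *There are smooth functions $\psi_i$ near $0$, with $\psi_i(0)=\psi_i'(0)=0$ and $c_i=\psi_i''(0)$, such that:*

1. *$c_i<0$ for $i\in\mathcal N=\{1,3,5,7,9\}$, and $0<c_i<1$ otherwise.*
2. *$\nabla^2E(0)$ is positive semidefinite with a two-dimensional kernel. On this kernel, $u$ determines $d$.*
3. *$E$ has a smooth surface of critical points through $0$. It has coordinates $(r,\theta)$ centered at $0$ such that, for a constant $S>0$,*

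$$c_9d_9/S=r(1+\theta),\qquad c_4d_4=r.\tag{4.1}$$

*Proof.* Put $\kappa=2+\lambda/\mu$ and $\nu=n-9$, and fix $\Theta>4(\kappa+\lambda)$. Define $U_{-1}=0$, $U_0=1$ and $U_{l+1}=\Theta U_l-U_{l-1}$. Let $S=U_\nu$ and $S'=U_{\nu-1}$, so that $S\ge\Theta$ and $0<S'<S$.

With $N(t)=t+t^2/2$, define $p=p(a,b)\in\mathbb R^n$ by the second column below. Indices are taken modulo $n$.

| $i$ | $p_i$ | $p_{i-1}+p_{i+1}$ | $\tau_i$ |
|---|---|---|---|
| 1 | $Sa$ | $(S'+1)a-N(a)$ | $S'/S$ |
| 2 | $a-N(b)$ | $Sp_2$ | $S$ |
| 3 | $-SN(b)$ | $b-N(b)$ | $0$ |
| 4 | $b-a$ | $Sp_4/2$ | $S/2$ |
| 5 | $S\big(N(b)+\frac{b-a}2\big)$ | $2p_5/S$ | $2/S$ |
| 6 | $2N(b)$ | $Sb/2$ | $S/4$ |
| 7 | $S\big(\frac a2-N(b)\big)$ | $-2p_7/S$ | $-2/S$ |
| 8 | $-a$ | $S\big(\frac a2-N(a)\big)$ | $S/2$ |
| 9 | $S(N(b)-N(a))$ | $S'p_9/S$ | $S'/S$ |
| $9+l$, $1\le l\le\nu$ | $U_{\nu-l}(N(b)-N(a))+U_{l-1}a$ | $\Theta p_{9+l}$ | $\Theta$ |

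The third column follows by addition. In each row it is either a multiple of $p_i$, or a function of a single parameter that $p_i$ determines smoothly near $0$. Hence

$$p_{i-1}+p_{i+1}=T_i(p_i)$$

with $T_i$ smooth, $T_i(0)=0$ and $T_i'(0)=\tau_i$. We have $\tau_i<1$ on $\mathcal N$ and $\tau_i>\kappa+\lambda$ elsewhere. Let $\psi_i'$ be the local inverse of $t\mapsto(T_i(t)-\kappa t)/\lambda$. Then $c_i=\lambda/(\tau_i-\kappa)$, which proves (1).

The points

$$u_i=(p_i-p_{i-1})/\lambda,\qquad d_i=(T_i(p_i)-\kappa p_i)/\lambda$$

satisfy the periodic form of (3.1) with $y=0$ and potentials $\psi_i$, so they are critical for $E$. They form a smooth surface because $p=\mu(Du-d)$ recovers $a$ and $b$. Put $r=b-a$ and $\theta=(a+b)/2$. Since $T_4$ and $T_9$ are linear and $N(b)-N(a)=r(1+\theta)$, we obtain (3).

For (2), let $J$ be the cyclic tridiagonal matrix with diagonal entries $\tau_i$ and neighboring entries $-1$. Its principal submatrix outside $\mathcal N$ is positive definite by diagonal dominance. The inverse of its block on $\{10,\dots,n\}$ has diagonal corner entries $S'/S$ and off-diagonal corner entries $1/S$. The Schur complement on $\mathcal N$ is therefore $-1/S$ times the form

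$$\begin{aligned}&z_1^2+3z_3^2+4z_5^2+8z_7^2+2z_9^2+2z_1z_3+4z_3z_5+8z_5z_7+4z_7z_9+2z_9z_1\\&\qquad=(z_9+z_1+z_3)^2+(z_3+2z_5+2z_7)^2+(z_9-z_3+2z_7)^2.\end{aligned}$$

The three linear forms are independent. Thus $J$ has $n-5$ positive eigenvalues and nullity two.

Now consider the quadratic form

$$\lambda\|u\|^2+\sum_ic_id_i^2+2\langle z,Du-d\rangle-\|z\|^2/\mu.$$

Eliminating $(u,d)$ produces five negative squares and leaves $-J/\lambda$. So the form has $n$ negative squares and nullity two. Eliminating $z$ instead produces $n$ negative squares and leaves $\nabla^2E(0)$. Hence $\nabla^2E(0)$ is positive semidefinite with nullity two. On its kernel $(\mu+c_i)d_i=\mu(Du)_i$, and $\mu+c_i\ne0$ because $\tau_i\ne2$. □

Next we place all the $\psi_i$ inside a single potential. Let $P_\rho(t)=2t/(1+\rho t^2)$ be the derivative of $h_\rho(t^2)$.

**Lemma 4.2.** *Let $t_i$ be finitely many nonzero numbers with distinct absolute values. Let $\psi_i$ be smooth near $0$, with $\psi_i'(0)=0$ and $c_i=\psi_i''(0)<P_\rho(t_i)/t_i$. For every $\varepsilon>0$ there is a smooth $h$ with*

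$$h'>0>h'',\qquad\sup_{s\ge0}\big(|h-h_\rho|+|h'-h_\rho'|\big)<\varepsilon,\tag{4.2}$$

*such that $h=h_\rho$ near $0$ and $\psi'(t_i+t)=P_\rho(t_i)+\psi_i'(t)$ for small $t$. If $c_iP_\rho'(t_i)>0$ for all $i$, we can also arrange that $\psi''$ has only the two simple zeros $\pm\rho^{-1/2}$.*

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For small $\delta>0$ put

$$\chi_i(t)=\chi(\delta\log|t-t_i|),\qquad Q_i(t)=P_\rho(t_i)+\psi_i'(t-t_i).$$

Let $P$ be the odd function that equals $P_\rho+\chi_i(Q_i-P_\rho)$ on the support of each $\chi_i$, and $P_\rho$ outside these supports and their reflections. On the support of $\chi_i$ we have $|(t-t_i)\chi_i'|=O(\delta)$, so

$$P'=(1-\chi_i)P_\rho'(t_i)+\chi_ic_i+O(\delta).$$

Note that $P_\rho'(t)<P_\rho(t)/t$ for $t\neq0$. For small $\delta$ it follows that $P>0$ and $P'<P/t$ on $(0,\infty)$. Under the sign condition, $P'$ has no zero on these supports. The function defined by $h(t^2)=\int_0^tP$ has the required properties. □

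We now define the perturbation. Fix a smooth function $\beta$ that is positive on $(0,1)$ and zero elsewhere, and write $\beta_{(a,b)}(s)=\beta(\frac{s-a}{b-a})$. Let $H_j=1/j!$, $q\in(0,1)$ and $j_0\ge2$. For $\sigma\in\{0,1\}$ put

$$v_\sigma(s)=\sum_{\substack{j\ge j_0\\ j\equiv\sigma\ (\mathrm{mod}\ 2)}}\Big[H_{j-2}\,\beta_{(-0.6,0)}-H_j\,\beta_{(0,0.1)}+H_{j+2}\,\beta_{(0.1,2)}\Big](s-j),$$

$$\phi_\sigma(t)=\int_{\log_qt}^\infty v_\sigma(s)\,ds\quad(t>0),\qquad\phi_\sigma(t)=0\quad(t\le0).$$

As $t$ decreases, the three terms give $\phi_\sigma$ a steep drop, a barrier and a gentle slope.

Since $H_jq^{-Mj}\to0$ for every $M$, the functions $\phi_\sigma$ are smooth. They are nonnegative, because the negative term of index $j$ is outweighed by the first term of index $j+2$, which lies to its right. As $j_0\to\infty$, the support of $\phi_\sigma'$ shrinks to $0$ and its $C^1$ norm tends to zero.

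**Lemma 4.3.** *Let $(r,\theta,\zeta)$ be a smooth chart containing the arc*

$$\Gamma=\{r=0,\ \zeta=0,\ q^4\le1+\theta\le q^{-4}\}.$$

*Suppose that in this chart a smooth function $F$ has the form*

$$F=\|\zeta\|^2+G,\qquad G=\sum_{l=1}^m\big[\phi_0(X_l)+\phi_1(Y_l)\big],$$

*where $X_l,Y_l$ are smooth and satisfy $X_l=r(1+\theta)$, $Y_l=r$ on $\{\zeta=0\}$. For every $K$ there is a nonempty open set such that every $K$-gradient-like sequence starting in it has a nondegenerate subarc of $\Gamma$ as its cluster set.*

*Proof.* All iterates considered below lie close to $\Gamma$, where the gradient and hence the steps are small. We may therefore work in the chart, at the cost of changing $K$.

For $r>0$ put $s_0=\log_q(r(1+\theta))$ and $s_1=\log_qr$. For a large integer $j$ of parity $\sigma$, put

$$H=H_j,\qquad\xi=s_\sigma-j,\qquad\eta=s_{1-\sigma}-j,$$

$$O_j=\{|\xi|<H^{1/5},\ -0.8<\eta<-0.2,\ \|\zeta\|^2<H\}.$$

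We show that, for all large $j$, a sequence starting in $O_j$ reaches $O_{j+1}$. The constants $c,C>0$ do not depend on $j$, and $o(1)$ refers to $j\to\infty$. Fixed powers of $j$ and of $q^{-j}$ are $H^{-o(1)}$.

Set $A(\xi)=v_\sigma(j+\xi)$, $B(\eta)=v_{1-\sigma}(j+\eta)$ and

$$W(\xi,\eta)=-\int_0^\xi A-\int_0^\eta B,$$

so that $G(r,\theta,0)=\text{const}+mW$. On $[-0.9,1]$ we have

$$\begin{aligned}A&=H_j\beta_{(-1.9,0)}+H_{j-2}\beta_{(-0.6,0)}-H_j\beta_{(0,0.1)}+H_{j+2}\beta_{(0.1,2)},\\ B&=H_{j+1}\beta_{(-0.9,1)}+H_{j-1}\beta_{(0.4,1)}.\end{aligned}\tag{4.3}$$

*Step 1: reduction to the plane.* In the region $|\xi|,|\eta|\le2$, $\|\zeta\|\le H^{1/3}$, all $X_l,Y_l$ lie in $[q^{j+3},q^{j-3}]$. There $0\le G\le Cj^4H$, and the first and second derivatives of $G$ are bounded by $H^{1-o(1)}$. In particular $F\le Cj^4H$ on $O_j$.

Follow the sequence as long as $|\xi|,|\eta|\le3/2$. By induction, $\|\zeta\|^2\le F\le Cj^4H$ and each step has length at most $H^{1/2-o(1)}$, also in the coordinates $(\xi,\eta)$. Replacing $\zeta$ by $0$ changes $G$ and $\nabla G$ by at most $H^{3/2-o(1)}$.

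Call an iterate *calm* if $\|\zeta\|\le H^{3/4}$. The following statements hold along this stretch.

- **(a)** The steps from iterates that are not calm are finite in number. They move $(\xi,\eta)$ by at most $H^{1/4-o(1)}$ in total.
- **(b)** From any iterate to any later one, $W$ increases by at most $H^{5/4-o(1)}$.
- **(c)** The steps from iterates with $A+B\ge H_{j+3}$ change $\eta-\xi$ by $o(1)$ in total.
- **(d)** Only finitely many iterates satisfy $|A|+|B|\ge H_{j+3}$.

At an iterate that is not calm, $\|\nabla_\zeta F\|\ge H^{3/4}$, so (a) follows from (2.1).

For (b), note that $W$ has Lipschitz constant at most $H^{1-o(1)}$. By (a), it changes by at most $H^{5/4-o(1)}$ up to the next calm iterate. At that iterate $F\le G(r,\theta,0)+H^{3/2-o(1)}$. At every later one, $G(r,\theta,0)\le F+H^{3/2-o(1)}$. Since $F$ is nonincreasing, (b) follows.

For (c) and (d), we use

$$\partial_rG(r,\theta,0)=\frac{m(A+B)}{r|\log q|},\qquad\partial_\theta G(r,\theta,0)=\frac{m\,v_0(s_0)}{(1+\theta)|\log q|}.$$

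In case (c), $\|\nabla F\|\ge cq^{-j}H_{j+3}$. By (2.1), these steps have total length $O(j^7q^j)$ in the chart. This proves (c), because $\eta-\xi=\pm\log_q(1+\theta)$. In case (d), $v_0(s_0)$ is one of $A,B$, so the two formulas give $\|\nabla F\|\ge cH_{j+3}$. This proves (d).

Moving $(\xi,\eta)$ by $H^{1/5}$ changes $W$ by $o(H_{j+3})$, and the error in (b) is also $o(H_{j+3})$. When comparing values of $W$, we may thus treat the starting point as $(0,\eta_0)$ with $-0.8<\eta_0<-0.2$. Likewise, we may treat the first iterate outside a polygon as lying on its boundary.

*Step 2: $\xi$ waits at its barrier while $\eta$ advances.* Let

$$R_1=[-0.1,0.2]\times[-0.85,0.45].$$

On $R_1$ we have $B\ge cH_{j+1}$, so the sequence leaves $R_1$ by (d). Write

$$W(\xi,\eta)-W(0,\eta_0)=I_1+I_2,\qquad I_1=-\int_0^\xi A,\quad I_2=-\int_{\eta_0}^\eta B.$$

By (4.3), the following bounds hold on $R_1$:

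$$\begin{array}{lll}I_1\ge0,&I_1\ge cH_{j-2}\ \text{ if }\xi=-0.1,&I_1\ge cH_j\ \text{ if }\xi\ge0.1,\\[2pt] I_2\ge-CH_{j-1},\quad&I_2\ge cH_{j+1}\ \text{ if }\eta=-0.85,\quad&I_2\ge-CH_{j+1}\ \text{ if }\eta\le0.4.\end{array}$$

Since $H_{j+1}/H_j\to0$, statement (b) excludes an exit through $\xi=-0.1$ or $\eta=-0.85$. It also shows that the iterates in $R_1$ with $\xi\ge0.1$ have $\eta>0.4$. At these iterates $A\ge0$, so (c) applies to them.

Suppose that the exit is through $\xi=0.2$, and consider the last uninterrupted string of iterates with $\xi\ge0.1$. It begins with $\eta-\xi\ge0.3-o(1)$ and ends with $\eta-\xi\le0.25+o(1)$, contrary to (c). Hence the exit is through $\eta=0.45$, at an iterate with

$$\eta=0.45+o(1),\qquad0.25\le\eta-\xi\le0.55+o(1).\tag{4.4}$$

*Step 3: the drop in $\eta$ carries $\xi$ over its barrier.* Let

$$R_2=\{0.42\le\eta\le1,\ 0.2\le\eta-\xi\le0.6\}.$$

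Where $\eta\le0.8$ in $R_2$, we have $B\ge cH_{j-1}$ and $A\ge-CH_j$. Where $\eta\ge0.8$, we have $0.2\le\xi\le0.8$, so $A\ge cH_{j+2}$ and $B\ge0$. Thus $A+B\ge H_{j+3}$ throughout $R_2$.

By (c) and (d), the sequence leaves $R_2$ while $\eta-\xi$ changes by $o(1)$. By (4.4), it cannot leave through a slanted side. At an exit through $\eta=0.42$, both coordinates would have decreased by $0.03+o(1)$. Then $W$ would have increased by at least $cH_{j-1}-CH_j$, contrary to (b). So the exit is through $\eta=1$.

By (a), the first calm iterate from then on satisfies

$$|\eta-1|\le H^{1/4-o(1)}<H_{j+1}^{1/5},\qquad-0.8<\xi-1<-0.2,\qquad\|\zeta\|^2\le H^{3/2}<H_{j+1}.$$

The coordinates attached to $j+1$ are $(\eta-1,\xi-1)$, so this iterate lies in $O_{j+1}$.

*Step 4: conclusion.* For large $j$, the set $O_j$ is nonempty and open. A sequence starting there visits $O_{j+1},O_{j+2},\dots$ in turn. The bounds above show that $r\to0$, $\zeta\to0$ and the steps tend to zero. Its cluster set is thus a compact connected subset of $\Gamma$. On $O_i$ we have $(-1)^i\log_q(1+\theta)>0.1$, so the cluster set has more than one point. □

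Combining the three lemmas gives the counterexample.

**Theorem 4.4.** *Let $\lambda,\mu,\rho,\varepsilon>0$, $n\ge10$ and $m\ge1$. Consider (1.1) for periodic signals of length $n$ or for periodic $m\times n$ images. There are data $y$ and a smooth penalty $h$ such that:*

1. *$h$ satisfies (4.2), and $\psi''$ has only the two simple zeros $\pm\rho^{-1/2}$. In particular, (H1) and (H2) hold.*
2. *For every admissible $\bar L$, there is a nonempty open set of starting points from which GPL-IRL1 does not converge. Each of these sequences has infinite length, and its cluster set is a nondegenerate arc of local minimizers of $F$.*

*For every $K$, the conclusion in (2) also holds for all $K$-gradient-like sequences starting in a suitable nonempty open set.*

*Proof.* We first treat signals. Take $\psi_i$ from Lemma 4.1 and put $\Lambda(t)=t+P_\rho(t)/\mu$. Choose distinct positive numbers $\bar d_2,\dots,\bar d_n$, larger than $\rho^{-1/2}$ for $i\in\mathcal N$ and smaller than $\rho^{-1/2}$ otherwise. By the intermediate value theorem, there is $\bar d_1<-\max_{i\ge2}\bar d_i$ with $\sum_{i=1}^n\Lambda(\bar d_i)=0$. Hence some periodic $\bar u$ satisfies $(D\bar u)_i=\Lambda(\bar d_i)$ for all $i$. Put

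$$\bar p_i=P_\rho(\bar d_i),\qquad y=\bar u+D^T\bar p/\lambda.$$

Since $P_\rho(t)/t>1$ on $(0,\rho^{-1/2})$, Lemma 4.2 applies with $t_i=\bar d_i$, including its sign condition. It gives a preliminary penalty satisfying (1). For this penalty the linear terms cancel, and

$$F(\bar u+u,\bar d+d)=\text{const}+E(u,d)\quad\text{near }(u,d)=0.$$

For images, repeat $y$ and $(\bar u,\bar d)$ in every row, and set the vertical components of $\bar d$ to zero. Near this point, $F$ is a constant plus one copy of $E$ per row, plus the vertical terms $\frac\mu2((Du)_i-d_i)^2+\psi(d_i)$. Repeating the surface of Lemma 4.1 in every row gives a surface of critical points. Since $\psi''(0)=2$, the Hessian is positive semidefinite. A vector in its kernel has zero vertical $d$ and the same $u$ in all rows. By Lemma 4.1(2), the kernel has dimension two.

In both cases, Lemma 2.4 gives a chart $(r,\theta,\zeta)$ in which $F=\text{const}+\|\zeta\|^2$. Shrink it so that the ranges of $|d_i|$ belonging to different values of $|\bar d_i|$ are disjoint. Then choose $q$ so close to $1$ that the chart contains $\Gamma$.

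Finally, add to $\psi'$ the derivatives of

$$t\mapsto\phi_0\big(c_9(t-\bar d_9)/S\big)\quad\text{and}\quad t\mapsto\phi_1\big(c_4(t-\bar d_4)\big),$$

together with their odd reflections. As $j_0\to\infty$, this change of $\psi'$ tends to zero in $C^1$, and its support shrinks to $\pm\bar d_4,\pm\bar d_9$. So (1) persists for large $j_0$.

By (4.1), $F$ now has the form required in Lemma 4.3, up to a constant, with one pair $X_l,Y_l$ per row. The points of $\Gamma$ are local minimizers because $\phi_\sigma\ge0$. Neither $h$ nor $y$ depends on $K$ or $\bar L$. Lemmas 2.2 and 4.3 complete the proof. □

If (H2) is not required, one long cycle of pixels is enough.

**Corollary 4.5.** *Let $D$ be the difference operator of a finite simple graph containing a cycle of length $n\ge10$, for example an image of size at least $2\times5$ with free boundary. There are data $y$ and a smooth $h$ satisfying (4.2) for which Theorem 4.4(2) holds. The potential may be affine on finitely many short intervals.*

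*Proof.* Since $\psi$ is even, we may orient the cycle consistently. On it, choose $\bar d_i$ and $\bar u$ as above, with $\Lambda(\bar d_2),\dots,\Lambda(\bar d_n)$ linearly independent over $\mathbb Q$. Choose the remaining entries of $\bar u$ generically. Along a chord, $|(D\bar u)_e|$ is a sum of between $2$ and $n-2$ of these numbers. Hence every edge $e$ outside the cycle satisfies

$$|(D\bar u)_e|\notin\{0,|\Lambda(\bar d_1)|,\dots,|\Lambda(\bar d_n)|\}.$$

For these edges, solve $\Lambda(\bar d_e)=(D\bar u)_e$ and prescribe $\psi_e=0$ in Lemma 4.2. Repeated values of $|\bar d_e|$ give the same prescription. Define $\bar p$ and $y$ as before.

In centered variables, $F$ is then a constant plus $E$, plus $\frac\lambda2u_i^2$ for each remaining vertex and $\frac\mu2((Du)_e-d_e)^2$ for each remaining edge. The added terms are squares of independent new coordinates. Lemma 2.4 applies, and the rest of the proof of Theorem 4.4 is unchanged. □

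## 5. Conclusion

For smooth, nondecreasing, concave penalties with finite-order inflections, the KL hypothesis of [9] is unnecessary for convergence in the denoising of signals with free boundary. It cannot simply be removed under the periodic boundary condition used in [9], even without blur and with only ten samples. No admissible metric repairs the failure. Analytic penalties satisfy (2.2) and always give convergence, so analyticity cannot be weakened to $C^\infty$ smoothness in the periodic model.

The counterexample is close to the logarithmic penalty in $C^1$; we do not claim closeness of higher derivatives. We have not determined the shortest cycle on which convergence can fail, nor whether (H2) is necessary in Theorem 3.2.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions,* SIAM J. Optim., **16**(2005), 531–547.

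[2] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods,* Math. Program., **137**(2013), 91–129.

[3] S. Aubry and P. Y. Le Daeron, *The discrete Frenkel–Kontorova model and its extensions I,* Physica D, **8**(1983), 381–422.

[4] A. Banyaga and D. E. Hurtubise, *A proof of the Morse–Bott lemma,* Expo. Math., **22**(2004), 365–373.

[5] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization,* Math. Program., **195**(2022), 553–603.

[6] P. Charbonnier, L. Blanc-Féraud, G. Aubert, and M. Barlaud, *Deterministic edge-preserving regularization in computed imaging,* IEEE Trans. Image Process., **6**(1997), 298–311.

[7] A. H. Delaney and Y. Bresler, *Globally convergent edge-preserving regularized reconstruction: an application to limited-angle tomography,* IEEE Trans. Image Process., **7**(1998), 204–221.

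[8] J. K. Hale and G. Raugel, *Convergence in gradient-like systems with applications to PDE,* Z. Angew. Math. Phys., **43**(1992), 63–124.

[9] M. Kang, *Generalized proximal iteratively reweighted $\ell_1$ algorithm with co-coerciveness for nonsmooth and nonconvex minimization problem,* J. Chungcheong Math. Soc., **37**(2024), no. 1, doi:10.14403/jcms.2024.37.1.41.

[10] S. B. Nadler, Jr., *Continuum Theory: An Introduction,* Marcel Dekker, 1992.

[11] P. Ochs, A. Dosovitskiy, T. Brox, and T. Pock, *On iteratively reweighted algorithms for nonsmooth nonconvex optimization in computer vision,* SIAM J. Imaging Sci., **8**(2015), 331–372.

[12] J. Palis and W. de Melo, *Geometric Theory of Dynamical Systems,* Springer, 1982.

[13] R. L. Pego, *Stabilization in a gradient system with a conservation law,* Proc. Amer. Math. Soc., **114**(1992), 1017–1024.

[14] P. Poláčik and F. Simondon, *Nonconvergent bounded solutions of semilinear heat equations on arbitrary domains,* J. Differential Equations, **186**(2002), 586–610.

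[15] J. Smillie, *Competitive and cooperative tridiagonal systems of differential equations,* SIAM J. Math. Anal., **15**(1984), 530–534.

[16] M. Tao, *Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods,* arXiv:2608.20859, 2026.

[17] J. Yeo and M. Kang, *Proximal linearized iteratively reweighted algorithms for nonconvex and nonsmooth optimization problem,* Axioms, **11**(2022), 201.
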